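\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}

\title{Online Convex Optimization under Local Differential Privacy\\ with Few Rounds of Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much interaction is needed for adversarial online convex optimization under local differential privacy. A server plays for $T$ steps in $d$ dimensions, but may send instructions to its users only $r$ times. Mini-batched gradient descent has regret of order $T/\sqrt r$, and so needs linearly many rounds to reach $\sqrt T$. We show that the problem changes abruptly at $r\approx d$. For $r\le cd/\log T$, every protocol has regret $\Omega(T/\sqrt r)$. For every fixed $m$, however, $O(d^{1+1/m}\log^2T)$ rounds suffice for regret $\mathrm{poly}(d,\log T)\sqrt T$. In each fixed dimension $d\ge3$ we then determine the entire trade-off: up to logarithmic factors, the minimax regret with $r$ rounds is
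\[
T^{\frac12+\frac12\left(\frac{d-3}{d-1}\right)^{r}},
\]
and we obtain the optimal dependence on the privacy parameter as well. Thus $\tilde O(\sqrt T)$ regret needs no interaction in up to three dimensions, and needs $\Theta(\log\log T)$ rounds in every higher fixed dimension. The upper bounds hold against adaptive adversaries. The lower bounds hold against oblivious ones, for arbitrary randomizers and adaptively timed rounds.
\end{abstract}

\section{Introduction}

A service that learns from a stream of users can protect them by having each one randomize their data before sending it. This is local differential privacy (LDP). It is simplest to deploy when the randomizer is fixed in advance, since every change to the randomizer has to be delivered to the users' devices.

\citet{jf} study prediction with expert advice in this non-interactive model. There the losses are linear, so a single noisy vector gives an unbiased estimate of the loss of every action. They ask whether their methods extend to online convex optimization. The difficulty is that a noisy gradient describes a convex loss only near the point where it was taken. The standard protocol therefore tells each user the current iterate, which takes $T$ rounds of interaction. Grouping users into $r$ batches saves interaction but adds $T/\sqrt r$ to the regret.

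This cost might seem unavoidable, because an adversary can keep moving the best action away from wherever the users were told to look. We show that it is unavoidable for about $d$ rounds, and that it then disappears.

\textbf{Contribution 1: A Threshold at $d$ Rounds.} Our first algorithm, Moment-Gibbs, has regret $\mathrm{poly}(d,\log T)\sqrt T$ with $d^{1+1/m}\log^2T$ rounds, up to a constant, for any fixed $m$ (Theorem~\ref{thm:gibbs}). This reduces the dependence of the round count on $T$ from linear to polylogarithmic. The dependence on $d$ is nearly optimal: with fewer than $cd/\log T$ rounds, every protocol pays the $T/\sqrt r$ cost of mini-batching (Theorem~\ref{thm:high}). The algorithm is built so that anything which makes its instructions obsolete also earns it negative regret that it can certify from the private reports.

\textbf{Contribution 2: The Exact Value of Each Round.} Our second algorithm, Cone-Zoom, attains the minimax regret for every number of rounds in every fixed dimension, up to logarithmic factors (Theorems~\ref{thm:zoom} and~\ref{thm:lower}). Each additional round multiplies the excess of the regret exponent over $1/2$ by exactly $(d-3)/(d-1)$. The case $r=1$ gives the best regret that any non-interactive extension of the methods of \citet{jf} to convex losses can have.

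\section{Background and Related Work}

\subsection{Related Work}

\citet{djw} found the optimal rates for locally private convex optimization with unlimited sequential interaction. \citet{hoeven} treats the online problem, again with gradients taken at the current iterate. \citet{stu} asked how much of this interaction is necessary. For i.i.d.\ losses they gave a non-interactive protocol with excess risk of order $T^{-1/(d+1)}$, and lower bounds for protocols that query small neighborhoods. \citet{wgsx} improved the upper bounds for smooth losses and linear models. \citet{df} proved an exponential lower bound for arbitrary one-round protocols and asked what can be done with a few rounds. We address that question for adversarial losses, where we know of no earlier bound for $1<r<T$ that makes better use of the rounds than mini-batching.

Limiting interaction is different from limiting switches of the action \citep{cykk}: our server may change its action at every step. In the central model, a recent preprint \citep{few} obtains private experts algorithms from learners that subscribe to few experts. Exponents that converge geometrically in $r$ also arise for batched stochastic bandits \citep{prcs}.

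Several of our tools come from earlier work. Paying for a change of search region with negative regret is an idea from bandit convex optimization \citep{hl,ble}. Our fixed-dimension randomizer is a factorization mechanism \citep{enu}, and we feed its output to a known multi-scale experts update \citep{bdhn,clw}. Our lower bounds use $\chi^2$ bounds for private channels \citep{djw,act}, pointer constructions \citep{jmnr}, moment matching \citep{dks,df}, and the classical smoothing property of the Radon transform \citep{natterer}.

\subsection{Preliminaries}

\begin{table}[t]
\centering\small
\caption{Regret with $r$ rounds, omitting logarithms in the regret column. The last row treats $d$ as constant.}
\begin{tabular}{lll}
\toprule
& Rounds & Regret\\
\midrule
Mini-batched gradient descent & any $r$ & $O(T/\sqrt r+\sqrt{dT}/\mu)$\\
\textbf{Any protocol} (Theorem~\ref{thm:high}) & $r\le cd/\log T$ & $\Omega(T/\sqrt r)$\\
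\textbf{Moment-Gibbs} (Theorem~\ref{thm:gibbs}) & $O(m^2d^{1+1/m}\log^2T)$ & $O(m^2d^{2m+5}\sqrt T/\mu)$\\
\textbf{Minimax} (Theorems~\ref{thm:zoom} and~\ref{thm:lower}) & any $r$ & $\Theta\big((\mu^2T)^{\theta^r/2}\sqrt T/\mu\big)$\\
\bottomrule
\end{tabular}
\end{table}

Let $B$ be the Euclidean unit ball of $\R^d$, and let $|\cdot|$ be the Euclidean norm of a vector or tensor. User $t\in[T]$ holds a convex $1$-Lipschitz loss $f_t:B\to\R$. We extend it to $\R^d$ by $x\mapsto\min_{y\in B}f_t(y)+|x-y|$, which preserves both properties. At step $t$ the server plays $x_t\in B$ and then receives one message $\mathcal M_t(f_t)$. Its regret is $\sum_tf_t(x_t)-\min_{u\in B}\sum_tf_t(u)$.

At the start of any step the server may make a \emph{broadcast}, which specifies the randomizers of all remaining users and overrides earlier ones. Its content and timing may depend on all previous messages and on the server's coins. Users learn nothing else from the server. A \emph{round} runs from one broadcast to the next, and an $r$-round protocol makes at most $r$ broadcasts, counting the one at step $1$. Thus $r=1$ is the non-interactive model. An oblivious adversary fixes the losses in advance, while an adaptive one may choose $f_t$ using the history and $x_t$.

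Like \citet{jf}, we use Gaussian differential privacy \citep{drs}. A randomizer $\mathcal M$ is $\mu$-GDP if, for all $f,f'$, the pair $(\mathcal M(f),\mathcal M(f'))$ is a post-processing of $(\mathcal N(0,1),\mathcal N(\mu,1))$. Adding $\mathcal N(0,4a^2\mu^{-2}I)$ to a vector of norm at most $a$ is $\mu$-GDP. A protocol is $\mu$-GLDP if all its randomizers are $\mu$-GDP. Throughout,
\[
0<\mu\le1,\qquad N=\mu^2T\ge2,\qquad \theta=\frac{d-3}{d-1}\ \text{ for }d\ge4,\qquad\theta=0\ \text{ for }d\le3 .
\]
We write $\vee,\wedge$ for maximum and minimum, and $Pq$ for $\E_{f\sim P}\,q(f)$.

\section{Online Convex Optimization Under LDP}

Suppose the server aims for regret at most $R$. Its \emph{slack} against $u\in B$ at time $t$ is $R+\sum_{s\le t}(f_s(u)-f_s(x_s))$, and it must keep this convex function non-negative. Both algorithms maintain a known convex lower bound $\Gamma$ on the slack, choose their instructions from $\Gamma$, and broadcast only when they can improve $\Gamma$. All proofs are in the appendix.

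\subsection{A Threshold at $d$ Rounds: Moment-Gibbs}

Fix an integer $m\ge1$ and let $k=2m+2$. A round of Moment-Gibbs works in coordinates $u=x_0+Az$ in which the density proportional to $e^{-\beta\Gamma}$ on $B$ has mean zero and identity covariance. Each user finds the direction $n$ in which their loss departs most from its tangent near $z=0$, and the size $\rho$ of that departure. Precisely, let $g$ be a subgradient of $z\mapsto f(x_0+Az)$ at $0$, and put
\begin{equation}\label{eq:user}
D(z)=f(x_0+Az)-f(x_0)-\ip gz,\qquad \rho=\delta^{-1}\max_{|z|\le\delta}D(z).
\end{equation}
Let $n$ be a subgradient of $D$ at a maximizer, scaled to unit length (any unit vector if $\rho=0$). The server estimates the sums over the current round
\[
G=\beta\sum_sg_s,\qquad M_j=\beta\sum_s\rho_sn_s^{\otimes j}\quad(j=0,1,2,k).
\]
With hats denoting estimates, $M_k(y)=\ip{M_k}{y^{\otimes k}}$ and $V=\beta(\Gamma-\min_B\Gamma)$, it forms
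\begin{align}
Z(z)&=\max\big\{y^\top\hat M_2z:\ |y|\le\sqrt d,\ \hat M_k(y)\le2\eta\big\},\notag\\
Y(z)&=\ip{\hat G+\tfrac12\hat M_1}z+\tfrac12Z(z)+\delta|\hat G|-2\delta\hat M_0-52\eta\,(d+V(z)).\label{eq:Y}
\end{align}
The parameters $\delta,\gamma,\eta,w_0$ are set in Appendix~\ref{app:gibbs}.

\begin{algorithm}[t]
\caption{Moment-Gibbs}
\begin{algorithmic}
\State Set $w\gets w_0$ and $\Gamma\equiv w$
\For{each round}
\State Set $\beta\gets4d\log T/w$. Let $x_0$ and $AA^\top$ be the mean and covariance of $e^{-\beta\Gamma}$ on $B$
\State Broadcast: report $(g,\rho,\rho n,\rho n^{\otimes2},\rho n^{\otimes k})+\mathcal N(0,100\mu^{-2}I)$
\State Play projected online gradient descent on $\{|z|\le\delta\}$ until $|\hat G|+\hat M_0\ge\gamma$
\State Update $\Gamma\gets\Gamma+Y/\beta$
\If{$\min_B\Gamma\ge2w$} set $w\gets2w$ and $\Gamma\equiv w$\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

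\subsubsection{Utility Analysis}

\begin{theorem}\label{thm:gibbs}
For all $d,m\ge1$, Moment-Gibbs is $\mu$-GLDP, uses $O(m^2d^{1+1/m}\log^2T)$ rounds, and has expected regret $O\big(m^2d^{2m+5}\sqrt T\log^{3/2}T/\mu\big)$ against any adaptive adversary. The implied constants are absolute.
\end{theorem}

If the losses in a round are nearly linear, the short gradient steps gain an amount of first order in $|G|$, while the cost of leaving $x_0$ in place is of second order. If the losses bend, then a typical comparator suffers from the bending. The function $Z$ turns the reported moments into a convex certificate of this. Either way, each round raises a soft minimum of $\Gamma$, and this can happen only so often. The next theorem shows that the number of rounds cannot be much smaller.

\begin{theorem}\label{thm:high}
There are absolute constants $c,C>0$ such that, if $d\ge Cr\log T$ and $T\ge2r$, every $r$-round $\mu$-GLDP protocol has expected regret at least $cT/\sqrt r$ on some fixed loss sequence.
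\end{theorem}

\subsubsection{Privacy Analysis}

A distribution on $B$ has covariance at most $I$, so $|g|\le1$ and $0\le\rho\le2$. Each user's vector therefore has norm at most $5$, and the report is $\mu$-GDP.

\subsection{The Exact Value of Each Round: Cone-Zoom}

An ellipsoid is a set $E=c+AB$ with $A$ invertible. We write $a_1(E)\le\dots\le a_d(E)$ for its semi-axes, $\|u\|_E=|A^{-1}(u-c)|$, and $f(E)$ for the average of $f$ over $E$. Cone-Zoom uses lower bounds of the form
\[
\Gamma(u)=w\,(1+\|u\|_W),\qquad W\subseteq B\text{ an ellipsoid}.
\]
We call this a \emph{cone} with height $w$ and slopes $s_i=w/a_i(W)$, so that $s_1\ge\dots\ge s_d\ge w$. For $\ell>0$ define
\begin{equation}\label{eq:v}
v(E,\ell)=\max_{0<h\le\ell/s_d}\ h\prod_{i=2}^d\left(\frac{(\ell/s_i)\vee h}{a_i(E)\vee h}\right)^{1/2},\qquad \err(E)=\sigma\big(1+v(E,\Gamma(E))\big),
\end{equation}
where $\sigma=C_d\sqrt T\log^3T/\mu$ for a large constant $C_d$. Let $c$ be the center of $W$, and let $F_t$ be the sum of $f_s-f_s(c)$ over the first $t$ steps of the round. Lemma~\ref{lem:round} gives a single randomizer from which the server obtains estimates $\hat F_t(E)$ accurate to $\err(E)$, and competes with each $E$ at cost $\err(E)$, for all ellipsoids $E\subseteq B$ at once. The product in \eqref{eq:v} omits $i=1$ because the total bending of a Lipschitz convex function along any line is bounded.

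\begin{algorithm}[t]
\caption{Cone-Zoom ($\epsilon$ and $\kappa$ are small constants depending on $d$)}
\begin{algorithmic}
\State Set $\Gamma(u)\gets R(1+|u|)$
\For{each round}
\State Broadcast the randomizer of Lemma~\ref{lem:round} for $\Gamma$
\Repeat
\State Play the action of Lemma~\ref{lem:round} and receive a message
\State Let $E_t\subseteq B$ minimize $\hat F_t(E)+\frac12\Gamma(E)+2\err(E)$ to within $\sigma$, and set $\Delta_t\gets\Gamma(E_t)$
\Until{$\err(E_t)>\epsilon\Delta_t$}
\State Set $\mathcal S\gets\{E\subseteq B:\ \err(E)\le\Delta_t,\ \hat F_t(E)+\Gamma(E)\le\hat F_t(E_t)+2^{d+2}\Delta_t\}$
\State Choose $W'\in\mathcal S$ with $\vol W'\ge\frac12\sup_{E\in\mathcal S}\vol E$
\State Replace $\Gamma$ by $\Gamma'(u)=\kappa\Delta_t(1+\|u\|_{W'})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Utility Analysis}

\begin{theorem}\label{thm:zoom}
For every $d$ there is a constant $C_d'$ such that, for every $r\ge1$, Cone-Zoom with a suitable $R$ is $\mu$-GLDP, uses at most $r$ rounds, and has expected regret against any adaptive adversary at most
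\[
(C_d')^r\log^3T\cdot\frac{\sqrt T}\mu\,N^{\theta^r/2}.
\]
\end{theorem}

A round ends only when the near-optimal region becomes too small to resolve. We show that the new cone is then much steeper: the geometric mean of its normalized log-slopes grows by a factor $1/\theta$. Since slopes never exceed $4T$, this limits the number of rounds.

\begin{theorem}\label{thm:lower}
For every $d$ there is a constant $c_d>0$ such that every $r$-round $\mu$-GLDP protocol has, on some fixed loss sequence, expected regret at least
\[
c_d\,\frac{\sqrt T}\mu\,\max\big\{1,\ r^{-d}N^{\theta^r/2}\big\}.
\]
\end{theorem}

The hard instance is linear regression with absolute loss, in which the fraction of informative users rises over time. The server is forced to spend its broadcasts early, while the signal is still too weak for them to be worth much.

\begin{corollary}
For fixed $d$ and all $r\ge1$, the minimax regret of $r$-round $\mu$-GLDP protocols is $N^{\theta^r/2}\sqrt T/\mu$ up to a factor $(\log T)^{O(1)}$, against both oblivious and adaptive adversaries. For fixed $d\ge4$ and $\mu$, let $r^*=\log\log T/\log(1/\theta)$. Then $\lceil r^*\rceil$ rounds give regret $\sqrt T(\log T)^{O(1)}$, while for any fixed $a\in(0,1)$, at most $(1-a)r^*$ rounds force regret $\sqrt T\exp(\Omega(\log^aT))$.
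\end{corollary}

The corollary follows by applying Theorem~\ref{thm:zoom} with $r\wedge\lceil r^*\rceil$ rounds (one round if $d\le3$), since $N^{\theta^r/2}=O(1)$ for $r\ge r^*$.

\begin{remark}[Pure privacy]
All four theorems also hold for $\varepsilon$-LDP with $\mu=\varepsilon\le1$. The lower bounds use privacy only through Lemma~\ref{lem:kl}, which covers both notions. The upper bounds use only that the noise is centered and sub-Gaussian in every direction. For $|y|\le1$, a sample with density $\varphi(z)(1+\tanh(\varepsilon/2)|y|\operatorname{sign}\ip yz)$, where $\varphi$ is the standard Gaussian density, is $\varepsilon$-DP. It is $O(1)$-sub-Gaussian and has mean $\sqrt{2/\pi}\tanh(\varepsilon/2)\,y$, so after rescaling it can replace the Gaussian mechanism.
\end{remark}

\noindent\textbf{Conclusion.} Locally private online convex optimization does not require the server to keep its users informed of its iterates. Roughly $d$ broadcasts are necessary and sufficient for regret $\mathrm{poly}(d)\,\tilde O(\sqrt T)$, and in fixed dimension the effect of every further broadcast on the minimax exponent is now known.

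\appendix
\section{Appendix}

\subsection{Limitations and Future Work}

The regret in Theorem~\ref{thm:gibbs} is polynomial in $d$, but we do not know whether the optimal $\sqrt{dT}/\mu$ is attainable with $\tilde O(d)$ rounds. The constants in Theorem~\ref{thm:zoom} grow at least exponentially with $d$. We make no claims about running time. Each user sends one message, as is natural online, and our lower bounds rely on losses whose distribution changes over time.

Both algorithms are analyzed on an event of high probability. Outside it, if a step is undefined, would exceed the round budget, or would violate the hypotheses of Lemma~\ref{lem:round}, the server stays in its current round until the end. Privacy and the round limit therefore always hold.

\subsection{Proof of Theorem~\ref{thm:gibbs}}\label{app:gibbs}

In this subsection all constants are absolute.

\begin{lemma}\label{lem:lc}
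Let $z$ have a log-concave density proportional to $e^{-V}$, with $\min V=0$, mean zero and identity covariance. Then:
\begin{enumerate}
\item[(a)] $\E|\ip nz|^j\le(Cj)^j$ for unit $n$ and $j\ge1$; $\E e^{\ip az}\le e^{C|a|^2}$ for $|a|\le c$; and the support contains $cB$.
\item[(b)] $\E e^{aV}\le(1-a)^{-d}$ for $0\le a<1$.
\item[(c)] $1+|z_0|\le13(d+V(z_0))$ for every $z_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is standard \citep[Section 5]{lv}. For (b), let $z^*$ minimize $V$ and integrate $e^{-(1-a)V(z)}\le e^{-V(az^*+(1-a)z)}$.

For (c), put $a=1/(d+1+V(z_0))$ and $n=z_0/|z_0|$. The map $z\mapsto(1-a)z+az_0$ raises $V$ by at most $1$ and has Jacobian at least $1/e$. It sends $\{\ip nz\ge-2\}$, which has mass at least $3/4$, into $\{\ip nz\ge a|z_0|-2\}$. The latter set thus has mass above $1/10$, and Chebyshev's inequality gives $a|z_0|\le6$.
\end{proof}

\paragraph{Parameters.} Choose small constants $c_1,c_2,c_3$ in this order, then large constants $C_1,C_2$, and set
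\[
b=C_1kd^{1/(2m)},\quad\delta=\frac{c_1}{3b},\quad\gamma=c_2\delta,\quad\eta=\frac{c_3\delta^2}d,\quad\nu=\frac{C_2d^{k/2}\sqrt{T\log T}}\mu,\quad w_0=\frac{4d^{1+k/2}\nu\log T}\eta .
\]
Then $w_0$ has the order claimed for the regret, and $\beta\nu\le\eta d^{-k/2}$ in every round. We may assume $w_0\le T$, since regret never exceeds $2T$.

With probability at least $1-1/T$, the following holds at every step of every round:
\begin{equation}\label{eq:good}
|\hat G-G|,\ |\hat M_j-M_j|\le\eta d^{-k/2},\qquad \beta\sum_s\ip{g_s}{z_s}\le-\delta|\hat G|+\eta .
\end{equation}
The first bound is Gaussian concentration in $O(d^k)$ dimensions, with a union bound over time intervals. For the second, the noisy gradients have norm $O(\sqrt{d\log T}/\mu)$. Gradient descent tuned to this bound has regret $O(\sqrt{dT\log T}/\mu)$ on them over every prefix of the round. Replacing noisy by true gradients in its own loss adds a martingale of size $O(\sqrt{T\log T}/\mu)$.

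Assume \eqref{eq:good} from now on. One step changes $|G|+M_0$ by at most $3\beta\le3\eta$. Hence $|\hat G|$, $M_0$ and $|\hat M_1|$ stay below $2\gamma$ throughout a round. The actions lie in $B$ by Lemma~\ref{lem:lc}(a).

\paragraph{The update is valid.} In \eqref{eq:user}, let $\zeta$ be the subgradient of $D$ at the maximizer $z^*$. From $0=D(0)\ge\delta\rho-\ip\zeta{z^*}$ we get $|\zeta|\ge\rho$. Also $D\ge0$ and $D(z)\ge|\zeta|(\ip nz-\delta)$. Therefore
\[
D(z)\ge\rho\ip nz_+-\delta\rho\quad\text{for all }z,\qquad\qquad D(z)\le\delta\rho\quad\text{for }|z|\le\delta .
\]
Let $\tau=\ip ny$, and let $\bar\tau$ be $\tau$ clipped to $[-1,1]$. Since $|\tau-\bar\tau|\le\tau^k$,
\[
\ip nz_+\ge\tfrac12(1+\bar\tau)\ip nz\ge\tfrac12(1+\tau)\ip nz-\tfrac12|z|\tau^k .
\]
Summing over the round gives, for every $y$ and every $u=x_0+Az\in B$,
\[
\beta\sum_s\big(f_s(u)-f_s(x_s)\big)\ge\ip{G+\tfrac12M_1}z+\tfrac12y^\top M_2z-\tfrac12|z|M_k(y)+\delta|\hat G|-2\delta M_0-\eta .
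\]
Take $y$ to attain $Z(z)$, so that $M_k(y)\le3\eta$. Dropping this term and replacing the other sums by their estimates costs at most $4\eta(1+|z|)$. By Lemma~\ref{lem:lc}(c), the left side is at least $Y(z)$.

The function $\Gamma+Y/\beta$ is convex, because it equals $(1-52\eta)\Gamma$ plus a convex function. By induction, at every step it is a lower bound on the slack with $R=w_0$, and in particular it is at most $3T$.

\paragraph{Each round makes progress.} Let $z$ follow the isotropic distribution of the round. The variable $z^\top M_2z\ge0$ has mean $M_0$ and second moment $O(M_0^2)$. By Paley--Zygmund, it is at least $M_0/2$ with probability at least some constant $c_0$. Markov's inequality gives
\[
\Pr[M_k(z/b)>\eta]\le(Ck/b)^k/\eta=O\big(k^2(C/C_1)^{k-2}\big),\qquad\Pr[|z|^2>bd]\le1/b,
\]
and both are below $c_0/4$ when $C_1$ is large. So with probability at least $c_0/2$, the choice $y=z/b$ is feasible and gives $Z(z)\ge M_0/(2b)-\eta$. As $Z\ge0$ everywhere, we obtain $\E e^{-Z}\le\exp(\eta-2c_1M_0/b)$ for $c_1$ small relative to $c_0$.

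Apply H\"older's inequality with exponents $2,4,4$ to the terms of \eqref{eq:Y} that involve $Z$, the inner product, and $V$. By Lemma~\ref{lem:lc}(a,b) and the choice of $\delta$,
\begin{equation}\label{eq:prog}
-\log\E e^{-Y}\ge\delta\big(|\hat G|+\hat M_0\big)-O(\gamma^2+d\eta).
\end{equation}
The right side is always at least $-1$. When the round ends it is at least $\delta\gamma/2=\Omega(1/b^2)$.

\paragraph{Counting.} Let $\Phi(\Gamma)=-\beta^{-1}\log\E_ue^{-\beta\Gamma(u)}$, with $u$ uniform in $B$. The left side of \eqref{eq:prog} is $\beta$ times the change in $\Phi$ caused by the update. Shrinking $B$ by a factor $1/T$ toward a minimizer shows that every convex $\Gamma\le3T$ satisfies
\[
\Phi(\Gamma)\le(1-1/T)\min\Gamma+3+d\log T/\beta\le(1-1/T)\min\Gamma+w/2 .
\]
After a reset $\Phi=w$, so $\Phi(\Gamma+Y/\beta)\ge w-1/\beta>w/2$ at all times. The slack is therefore non-negative, and the regret is at most $w_0$.

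If $\Phi$ reaches $3w$, then $\min\Gamma\ge2w$. So $w$ doubles within $O(\beta wb^2)=O(b^2d\log T)$ rounds. Since $w\le3T$, it doubles $O(\log T)$ times. The failure event adds at most $2$ to the expected regret. \qed

\subsection{Proof of Theorem~\ref{thm:high}}

\begin{lemma}\label{lem:kl}
Let $\mathcal M$ be $\mu$-GDP or $\mu$-DP. Let $(P,P')$ be a random pair of distributions over losses. Suppose some fixed distribution $Q$ satisfies $\E(Pq-P'q)^2\le\chi\,Qq^2$ for all bounded $q$. For $\alpha\le1/2$, let $P_\alpha$ draw from $P$ with probability $\alpha$ and return the zero loss otherwise. Then
\[
\E\,\mathrm{KL}\big(\mathcal M(P'_\alpha)\,\|\,\mathcal M(P_\alpha)\big)\le6\alpha^2\mu^2\chi .
\]
\end{lemma}

\begin{proof}
Let $1+q_o(f)$ be the density of $\mathcal M(f)$ relative to $\mathcal M(0)$ at the message $o$. By data processing, $\int q_o(f)^2\,d\mathcal M(0)\le e^{\mu^2}-1\le3\mu^2$. Under pure privacy the bound is $(e^\mu-1)^2\le3\mu^2$. The law $\mathcal M(P_\alpha)$ has density $1+\alpha Pq_o\ge1/2$, so
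\[
\mathrm{KL}\le2\alpha^2\int(Pq_o-P'q_o)^2\,d\mathcal M(0).
\]
The hypothesis extends to $q_o\ge-1$ by truncation and Fatou's lemma, which completes the proof.
\end{proof}

Take $n=10^4T$ unit vectors $e_1,\dots,e_n\in\R^{d'}$ with pairwise inner products at most $1/2$, where $d'=O(\log T)$. Divide time into $2r$ phases of length $\lfloor T/2r\rfloor$, followed by zero losses. Each phase has its own coordinates $(x,y)\in\R^{d'}\times\R$ and an independent uniform secret $(a,s)\in[n]\times\{\pm1\}$. Put $\rho=1/(2\sqrt r)$. A user has zero loss with probability $1/2$, and otherwise has, with equal probability, one of
\[
(\rho-\ip{e_a}x)_+\qquad\text{and}\qquad\tfrac12\max_i\big(\ip{e_i}x-\pi_iy-\tfrac34\rho\big)_+ .
\]
Here $\pi$ is a fresh uniform table of signs conditioned on $\pi_a=s$. Both losses vanish at $(\rho e_a,s\rho/4)$, and these points, one for each phase, form a vector in $B$. An action with $sy\le0$ has expected loss at least $\rho/32$.

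Fix a phase and the history before it, and follow the protocol until the phase ends or the server broadcasts. Compare this with an ideal process in which the tables are unconditioned. Conditioning changes $\E q(\pi)$ by $s\,\E[\pi_aq(\pi)]$, so by Bessel's inequality Lemma~\ref{lem:kl} applies with $\chi=1/(4n)$. The randomizers were chosen independently of $(a,s)$. By the chain rule and Pinsker's inequality, the two processes, including the secret, are within total variation distance $0.01$.

Let $\mathcal A$ be the event that the phase contains no broadcast, and let $X$ be the fraction of its steps with $sy\le0$. The ideal transcript is independent of $s$, so there $\E[X1_{\mathcal A}]\ge\frac12\Pr[\mathcal A]$. In the real process, $\E[X1_{\mathcal A}]\ge\frac12\Pr[\mathcal A]-0.02$. At least $r$ of the $2r$ phases contain no broadcast. Summing over phases gives expected regret $\Omega(\rho T)$, and some fixed loss sequence attains this average. \qed

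\subsection{One Round of Cone-Zoom}

From here on, constants and the symbols $\lesssim,\gtrsim$ may depend on $d$. We write $\frac12E$ for $E$ shrunk about its center, and use three elementary facts.
\begin{itemize}
\item[(E1)] If $E\subseteq E'$, then $a_i(E)\le a_i(E')$ for all $i$.
\item[(E2)] If $H\ge0$ is convex, then $H\le2^dH(E)$ on $\frac12E$. Indeed, $H(x)$ is at most the average of $H$ over the translate of $\frac12E$ centered at $x$, which lies in $E$.
\item[(E3)] If $k\ge1$, $\ell'\le k\eta\ell$, and $a_i(E')\ge\eta a_i(E)$ for all $i$, then $v(E',\ell')\le k^d\eta\,v(E,\ell)$. To see this, compare the terms $h'$ and $h=h'/(k\eta)$ in \eqref{eq:v}.
\end{itemize}

\begin{lemma}\label{lem:round}
Let $\Gamma$ be a cone with $w\ge1$ and $\Gamma\le4T$ on $B$. There are a $\mu$-GDP randomizer and a server rule producing actions $x_t\in B$, numbers $\hat y_t$ and estimates $\hat F_t$ such that:
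\begin{enumerate}
\item[(a)] Given the past and $f_t$, we have $f_t(x_t)-f_t(c)\le\E\hat y_t+O(1/T)$ and $\E\hat y_t^2\le T^{O(1)}$.
\item[(b)] For any prescribed constant $p$, if $C_d$ is large enough, then with probability $1-T^{-p}$ all $t\le T$ and all ellipsoids $E\subseteq B$ satisfy
\[
|\hat F_t(E)-F_t(E)|\le\err(E),\qquad\sum_{s\le t}\hat y_s\le F_t(E)+\err(E).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=\log T$, and normalize each loss so that $f(c)=0$. The \emph{windows} are the ellipsoids $W_\ell=\{u:w\|u\|_W\le\ell\}$ for powers of two $1\le\ell\le8T$. They have semi-axes $\ell/s_i$.

\emph{Factorization.} Fix a window. Let $S_h$ average a function over balls of radius $h$. Let $h_j=2^{-j}\ell/s_d$, and let $J\lesssim L$ be the first index with $h_J\le1/T$. These operators commute, so
\begin{equation}\label{eq:tel}
S_{h_J}^2f=S_{h_0}(S_{h_0}f)-\sum_{j<J}(S_{h_j}+S_{h_{j+1}})(S_{h_j}-S_{h_{j+1}})f,
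\end{equation}
and the left side is within $2/T$ of $f$. Put $\Pi_h=\prod_{i\ge2}((\ell/s_i)\vee h)$. The set $W_\ell+hB$ lies in an ellipsoid with semi-axes $2((\ell/s_i)\vee h)$. Its projection onto any hyperplane therefore has volume $\lesssim\Pi_h$.

For $|y|\le h$, the function $\frac12(f(x+y)+f(x-y))-f(x)$ takes values in $[0,h]$. Its integral along any line parallel to $y$ is at most $h^2$, because the slope of $f$ rises by at most $2$ along that line. Its squared $L^2$ norm on $W_\ell+hB$ is thus $\lesssim h^3\Pi_h$. Averaging over $y$ gives the same bound for $(S_h-S_{h/2})f$. The bound also holds for $S_{h_0}f$ with $h=h_0$, since that function is at most $3h_0$ in absolute value there.

Let $\phi_\ell(f)$ list these $J+1$ functions, each restricted to its set $W_\ell+hB$ and divided by $(h^3\Pi_h)^{1/2}$. Then $\|\phi_\ell(f)\|^2\lesssim L$.

For $E\subseteq W_\ell$, let $p_E$ be the uniform density on $E$. The density $S_hp_E$ is supported in $W_\ell+hB$. A ball of radius $h$ meets $E$ in volume $\lesssim\prod_i(a_i(E)\wedge h)$, so
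\[
\|S_hp_E\|_2^2\le\|S_hp_E\|_\infty\lesssim\prod_{i\ge1}(a_i(E)\vee h)^{-1}\le h^{-1}\prod_{i\ge2}(a_i(E)\vee h)^{-1}.
\]
Integrate \eqref{eq:tel} against $p_E$, moving the outer operators onto $p_E$. This yields a vector $\psi_\ell(E)$ with
\[
|\ip{\phi_\ell(f)}{\psi_\ell(E)}-f(E)|\le2/T,\qquad\|\psi_\ell(E)\|\lesssim\sqrt L\,v(E,\ell),\qquad\|\psi_\ell(E)\|\le T^{O(1)}.
\]

\emph{The randomizer and its privacy.} Assign each $E\subseteq B$ to the smallest window containing it. By (E2) and the triangle inequality, that window has $\ell\lesssim\Gamma(E)$, so $v(E,\ell)\lesssim v(E,\Gamma(E))$ by (E3). Partition the ellipsoids assigned to each window into $T^{O(1)}$ cells by rounding their centers and matrices to multiples of $1/T$. Within a cell, $f(E)$ varies by $O(1/T)$. In each cell choose a representative whose value of $v(\cdot,\ell)$ is within $1$ of the infimum.

Let $\phi(f)$ concatenate the $\phi_\ell(f)$, so that $\|\phi(f)\|\lesssim L$, and let $\psi_1,\dots,\psi_n$ be the vectors of the representatives. The user projects $\phi(f)$ onto their span and adds Gaussian noise of standard deviation $O(L/\mu)$. This is $\mu$-GDP.

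Let $y_{t,i}$ be the inner product of message $t$ with $\psi_i$. For $E$ in cell $i$, set $\hat F_t(E)=\sum_{s\le t}y_{s,i}$. Put $b_i=C(1+\|\psi_i\|)L^{3/2}/\mu$. With probability $1-T^{-p}$, all $|y_{t,i}|\le b_i$ and all partial sums of their noise terms are at most $b_i\sqrt T$ in absolute value. This gives the first inequality in (b).

\emph{The actions.} Put $\eta_i=1/(4b_i\sqrt T)$ and $\tilde y_{t,i}=y_{t,i}+4\eta_ib_i^2$. Start from $p_{1,i}=b_{\min}/(nb_i)$, adding the remaining mass to an index with the smallest $b_i$. Update
\[
p_{t+1,i}=p_{t,i}\exp\big(\eta_i(\lambda_t-\tilde y_{t,i})\big),
\]
where $\lambda_t$ makes the weights sum to one. Play the $p_t$-average of the representatives' centers, and set $\hat y_t=\sum_ip_{t,i}y_{t,i}$. Jensen's inequality gives (a).

The inequalities $e^x(1-x)\le1$ and $e^{-x}\le1-x+x^2$ (for $|x|\le1$) give $p_{t+1,i}(1-\eta_i\lambda_t)\le p_{t,i}(1-\eta_iy_{t,i})$. Dividing by $\eta_i$ and summing,
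\[
\hat y_t\le\lambda_t+\sum_i(p_{t,i}-p_{t+1,i})/\eta_i .
\]
Also $p_{t+1,i}\le1$ implies $\sum_{s\le t}\lambda_s\le\sum_{s\le t}\tilde y_{s,i}+\eta_i^{-1}\log(1/p_{1,i})$. Since $\sum_ip_{1,i}/\eta_i\le8b_{\min}\sqrt T$, we obtain $\sum_{s\le t}\hat y_s\le\sum_{s\le t}y_{s,i}+O(b_iL\sqrt T)$. This gives the second inequality in (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zoom}}

\begin{lemma}\label{lem:cone}
There are constants $\epsilon,\kappa>0$ and $K\ge4$ such that the following holds on the event of Lemma~\ref{lem:round}(b), whenever $w\ge K\sigma$.
\begin{enumerate}
\item[(a)] At every step $t$ of the round, $\Gamma+F_t-\sum_{s\le t}\hat y_s\ge0$ on $B$.
\item[(b)] If the round ends at step $t$, then $\Gamma'\le\Gamma+F_t-\sum_{s\le t}\hat y_s$ and $\Gamma'\le\Gamma+2t$ on $B$. The height of $\Gamma'$ is at least $w/K$.
\item[(c)] If the round ends and $\Gamma'$ has slopes $s_i'$, then there are $\tilde s_i\in[s_i,Ks_i']$ and $z\ge s_d$ with
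\[
\prod_{i=2}^d\frac{\tilde s_i\wedge z}{s_i\wedge z}\ge\Big(\frac z{K\sigma}\Big)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $\epsilon$ small and then $K$ large. Implied constants depend on neither. Let $G_t=F_t+\Gamma/2$ and $e_t=\err(E_t)$, where $E_0$ is defined using $\hat F_0=0$. By the choice of $E_t$,
\begin{equation}\label{eq:opt}
G_t(E_t)+e_t\le G_t(E)+4\err(E)\qquad\text{for all }E\subseteq B.
\end{equation}

\emph{Step 1: $E_t$ is nearly optimal.} For $u\in B$, let $\eta=\Delta_t/(2\Delta_t+\Gamma(u))$ and $E=(1-\eta)E_t+\eta u$. Then $\Gamma(E)\le2\Delta_t$, and (E3) gives $\err(E)\lesssim e_t$. Convexity and \eqref{eq:opt} yield
\begin{equation}\label{eq:near}
G_t(E_t)-G_t(u)\lesssim\frac{e_t}{\Delta_t}\big(\Delta_t+\Gamma(u)\big).
\end{equation}

\emph{Step 2: $e_t\lesssim\epsilon\Delta_t$ throughout the round.} At $t=0$, apply \eqref{eq:opt} to $W$ shrunk by a factor $\epsilon$. This ellipsoid has $\Gamma(E)\le(1+\epsilon)w$ and $\err(E)\lesssim\epsilon^{-d}\sigma$. Hence $e_0\le\epsilon w\le\epsilon\Delta_0$ for large $K$.

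It remains to treat the last step $t$ of the round, where we know $e_{t-1}\le\epsilon\Delta_{t-1}$. Let $c_t$ be the center of $E_t$, let $\eta=1\wedge(\Delta_t/\Delta_{t-1})$, and take $E=(1-\eta)c_t+\eta E_{t-1}$. Then $\Gamma(E)\le2\eta\Delta_{t-1}$, so (E3) gives $\err(E)\le\sigma+2^d\eta e_{t-1}\lesssim\epsilon\Delta_t$. Using \eqref{eq:near} at time $t-1$ and $|G_t-G_{t-1}|\le2$,
\[
G_t(E)-G_t(E_t)\le\eta\big(G_t(E_{t-1})-G_t(c_t)\big)\lesssim\epsilon\Delta_t .
\]
Now \eqref{eq:opt} gives $e_t\lesssim\epsilon\Delta_t$.

\emph{Step 3: the slack survives.} Write $\Delta=\Delta_t$ and define the convex function
\[
H=\Gamma+F_t-F_t(E_t)-e_t .
\]
On $B$ it is at most $\Gamma+F_t-\sum_{s\le t}\hat y_s$ and at most $\Gamma+2t$. For small $\epsilon$, Step 2 and \eqref{eq:near} give
\begin{equation}\label{eq:H}
H\ge\tfrac14(\Gamma+\Delta)\quad\text{on }B .
\end{equation}
This proves (a).

\emph{Step 4: the new cone lies below $H$.} Suppose the round ends at $t$. Every $E\in\mathcal S$ has $H(E)\le2^{d+3}\Delta$. Define
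\[
U=\{u\in B:H(u)\le2^d\Delta\},\qquad U'=\{u\in B:H(u)\le2^{2d+4}\Delta\}.
\]
Since $H(c_t)\le H(E_t)\le\Delta$, (E2) gives $\frac12E_t\subseteq U$. By John's theorem, $U$ contains an ellipsoid $E$ whose $d$-fold dilate contains $U$. Then $a_i(E)\gtrsim a_i(E_t)$ by (E1), and $\Gamma(E)\lesssim\Delta$ by \eqref{eq:H}. So $\err(E)\lesssim\epsilon\Delta$, and for small $\epsilon$,
\[
\hat F_t(E)+\Gamma(E)-\hat F_t(E_t)\le H(E)+\err(E)+2e_t\le2^{d+2}\Delta .
\]
Thus $E\in\mathcal S$, and $\vol W'\gtrsim\vol U$.

Shrinking $U'$ toward $c_t$ by the factor $2^{-2d-4}$ maps it into $U$, so $\vol U'\lesssim\vol W'$. By (E2), $\frac12W'\subseteq U'$. The convex hull of $\frac12W'$ and a point $u$ has volume $\gtrsim\|u\|_{W'}\vol W'$. It follows that $\|u\|_{W'}\lesssim1$ on $U'$.

For any $u\in B$, the point a fraction $1\wedge(\Delta/H(u))$ of the way from the center of $W'$ to $u$ lies in $U'$. Together with $H\ge\Delta/4$, this gives $\Delta(1+\|u\|_{W'})\lesssim H(u)$. Part (b) follows for small $\kappa$, since $\Delta\ge w$.

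\emph{Step 5: the new cone is steep.} Let $\ell=2^{2d+7}\Delta$. By \eqref{eq:H}, $\Gamma\le\ell/2$ on $\frac12W'$, so $a_i(W')\le\ell/s_i$ by (E1). Take $E=(1-\eta)c_t+\eta W'$ with $\eta=2^{-d-4}\epsilon$. Then $\Gamma(E)\le\ell$. Moreover
\[
G_t(W')-G_t(E_t)=H(W')+e_t-\tfrac12\Gamma(W')-\tfrac12\Delta\le2^{d+3}\Delta,
\]
so $G_t(E)\le G_t(E_t)+\epsilon\Delta/2$. The round ended because $e_t>\epsilon\Delta$, and so \eqref{eq:opt} forces $\err(E)\ge\epsilon\Delta/8$. For large $K$ this implies $v(E,\ell)\ge\ell/(K\sigma)$.

Let $h$ attain the maximum in \eqref{eq:v}, and put $z=\ell/h$ and $\tilde s_i=\ell/a_i(E)$. The last inequality is then exactly the one in (c). Finally, $\tilde s_i\ge s_i$, and $\tilde s_i/s_i'=\ell/(\eta\kappa\Delta)\le K$.
\end{proof}

Set $R=3K^{r+1}\sigma N^{\theta^r/2}$. We may assume $R\le T$, since otherwise the regret bound is trivial. Suppose the event of Lemma~\ref{lem:round}(b) holds in every round.

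\paragraph{Round $r$ never ends.} Put $\sigma_j=K^{r+1-j}\sigma$. By Lemma~\ref{lem:cone}(b), the cone after $j\le r$ completed rounds has height at least $3\sigma_j$ and is at most $4T$ on $B$. Its slopes $s_i^{(j)}$ therefore lie in $[3\sigma_j,4T]$. Define $p_i^{(j)}=\log(s_i^{(j)}/\sigma_j)>0$.

Suppose round $j+1\le r$ ends. In Lemma~\ref{lem:cone}(c), let $q_i=\log(\tilde s_i/\sigma_j)$, which lies in $[p_i^{(j)},p_i^{(j+1)}]$, and let $\zeta=\log(z/\sigma_j)>0$. The numbers $\xi_i=q_i\wedge\zeta-p_i^{(j)}\wedge\zeta$ satisfy
\[
0\le\xi_i<\zeta,\qquad\sum_{i=2}^d\xi_i\ge2\zeta .
\]
For $d\le3$ this is impossible, so the first round never ends. For $d\ge4$, the AM--GM inequality gives
\[
\prod_{i=2}^d\frac{p_i^{(j)}}{p_i^{(j+1)}}\le\prod_{i=2}^d\frac{p_i^{(j)}\wedge\zeta}{q_i\wedge\zeta}\le\prod_{i=2}^d\Big(1-\frac{\xi_i}\zeta\Big)\le\Big(1-\frac2{d-1}\Big)^{d-1}=\theta^{d-1}.
\]
Initially every $p_i^{(0)}$ exceeds $\frac12\theta^r\log N$. After $r$ completed rounds, some $p_i^{(r)}$ would exceed $\frac12\log N$. But $p_i^{(r)}\le\log(4T/K\sigma)\le\frac12\log N$, a contradiction.

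\paragraph{Regret.} Index time globally, and let $c^{(t)}$ be the center of the cone in force at step $t$. Chaining Lemma~\ref{lem:cone}(a,b) from the initial cone, which is at most $2R$, shows that
\[
\sum_{t=1}^T\big(\hat y_t+f_t(c^{(t)})\big)-\min_{u\in B}\sum_{t=1}^Tf_t(u)\le2R .
\]
By Lemma~\ref{lem:round}(a), the expectation of the left side is at least the expected regret minus $O(1)$, and its second moment is $T^{O(1)}$. For large $p$, Cauchy--Schwarz bounds the contribution of the failure event by $1$. The expected regret is thus at most $2R+O(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For the bound $\Omega(\sqrt T/\mu)$, fix a secret sign. Give each user the loss $x\mapsto\pm x_1$ with that sign with probability $\alpha=1/(10\sqrt N)$, and the zero loss otherwise. Lemma~\ref{lem:kl} with $\chi=4$ bounds the divergence between the two transcripts by $0.24$. So each action has the wrong sign, or is zero in its first coordinate, with constant probability, and the regret is $\Omega(\alpha T)$. This settles $d\le3$. Assume from now on that $d\ge4$, and put $p=1/(4r)$ and $D=2d^4/p$.

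\begin{lemma}\label{lem:mom}
For each probability measure $\nu$ on $[-2,2]$ there is a probability measure $g_\nu$ on $[-D,D]$, depending only on the first $d-1$ moments of $\nu$, such that the first $d-1$ moments of $\mathsf C\nu=(1-p)\nu+pg_\nu$ do not depend on $\nu$.
\end{lemma}

\begin{proof}
Let $L_k$ be the Legendre polynomials, orthonormal for the uniform distribution on $[-D,D]$. On that interval, $|L_k|\le\sqrt{2k+1}$ and $|L_k'|\le k^2\sqrt{2k+1}/D$. Relative to the uniform distribution, give $g_\nu$ the density
\[
1-\frac{1-p}p\sum_{k=1}^{d-1}\big(\nu L_k-L_k(0)\big)L_k .
\]
The subtracted term is at most $2d^4/(pD)=1$ in absolute value. For $1\le k<d$ we have $(\mathsf C\nu)L_k=(1-p)L_k(0)$.
\end{proof}

\paragraph{Parameters.} Let $K=CrD$ for a large constant $C$. Starting from $\alpha_r=1/2$, define
\[
\lambda_j=K^{-1}(\alpha_j^2N)^{-1/(d-1)},\qquad\alpha_{j-1}=\lambda_j\alpha_j,\qquad\Lambda_j=\lambda_1\cdots\lambda_j,\qquad\Lambda_0=1 .
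\]
Then $\alpha_j\Lambda_j=\alpha_0$ and $\alpha_{j-1}\sqrt N=(\alpha_j\sqrt N)^\theta/K$. Since $1/(1-\theta)=(d-1)/2$,
\begin{equation}\label{eq:a0}
\alpha_0\sqrt N\ge\tfrac12K^{-(d-1)/2}N^{\theta^r/2}\gtrsim r^{-(d-1)}N^{\theta^r/2}.
\end{equation}
If $\alpha_0\sqrt N<1$, the theorem follows from \eqref{eq:a0} and the bound already proved. Otherwise every $\alpha_j\sqrt N\ge1$. Then $\lambda_j\le1/K$, the $\alpha_j$ increase with $j$, and $r\le K^r\le T$.

\paragraph{The losses.} Draw $u_1,\dots,u_{r+1}$ independently and uniformly from $B$, and let $u^*=\sum_j\Lambda_{j-1}u_j\in2B$. To sample a loss, draw a uniform unit vector $\omega$. Conditionally on $\omega$ and the $u_j$, define
\[
Y_{r+1}=\ip\omega{u_{r+1}},\qquad Y_j=\ip\omega{u_j}+\lambda_jY'_{j+1},\qquad Y'_{j+1}\sim\mathsf C(\text{law of }Y_{j+1}).
\]
Every $Y_j$ lies in $[-2,2]$. Let $P$ be the law of the loss $f(x)=|\ip\omega x-Y_1/2|$. For every $\omega$, we have $Y_1=\ip\omega{u^*}$ with probability at least $(1-p)^r\ge3/4$. Hence
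\begin{equation}\label{eq:sharp}
\E_P\big[f(x)-f(u^*/2)\big]\ge\tfrac12\E|\ip\omega{x-u^*/2}|\gtrsim|2x-u^*| .
\end{equation}
Define $P^{(j)}$ in the same way, but with $Y'_{j+1}\sim\mathsf C\delta_0$, where $\delta_0$ is the point mass at zero. It depends only on $u_1,\dots,u_j$.

\begin{lemma}\label{lem:radon}
Fix $j\le r$ and $u_1,\dots,u_{j-1}$. There is a distribution $Q$ such that, for all bounded $q$,
\[
\E_{u_j,\dots,u_{r+1}}\big(Pq-P^{(j)}q\big)^2\lesssim(D\lambda_j)^{d-1}Qq^2 .
\]
\end{lemma}

\begin{proof}
Let $q_\omega(z)$ be the value of $q$ at the loss with direction $\omega$ and $Y_1=\sum_{i<j}\Lambda_{i-1}\ip\omega{u_i}+\Lambda_{j-1}z$ when $|z|\le2$, and zero otherwise. Let $Q$ be the law of this loss for uniform $\omega$ and uniform $z\in[-2,2]$.

Fix $u_{j+1},\dots,u_{r+1}$. Let $\tau_\omega$ be the difference between the two laws of $\lambda_jY'_{j+1}$. It does not depend on $u_j$, it is supported in $[-h,h]$ with $h=D\lambda_j\le1$, and its moments of orders $0,\dots,d-1$ vanish. By Taylor expansion, its Fourier transform satisfies
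\[
|\hat\tau_\omega(\xi)|\le2\big(1\wedge|h\xi|^d\big)\le2|h\xi|^{(d-1)/2}.
\]
The first $d-1$ moments of $Y_j,\dots,Y_2$ agree in the two constructions, so the correcting measures $g_\nu$ at those levels agree as well. Therefore $Pq-P^{(j)}q=(1-p)^{j-1}I(u_j)$, where
\[
I(u)=\E_\omega\,k_\omega(\ip\omega u),\qquad k_\omega(z)=\int q_\omega(z+z')\,\tau_\omega(dz').
\]
For $\varphi\in L^2(B)$, the marginal of $\varphi$ along $\omega$ has Fourier transform $\xi\mapsto\hat\varphi(\xi\omega)$. By Plancherel and Cauchy--Schwarz,
\[
\Big|\int_B\varphi I\Big|^2\lesssim\Big(\E_\omega\!\int|\hat\varphi(\xi\omega)|^2|\xi|^{d-1}d\xi\Big)\Big(\E_\omega\!\int\frac{|\hat q_\omega(\xi)\hat\tau_\omega(\xi)|^2}{|\xi|^{d-1}}\,d\xi\Big).
\]
In polar coordinates, the first factor is a constant times $\|\varphi\|_2^2$. The second is $\lesssim h^{d-1}Qq^2$. So $\|I\|_{L^2(B)}^2\lesssim h^{d-1}Qq^2$, and averaging over $u_{j+1},\dots,u_{r+1}$ proves the lemma.
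\end{proof}

\paragraph{The adversary.} Use $r$ phases of length $\lfloor T/r\rfloor$, followed by zero losses. In phase $i$, each user independently draws a loss from $P$ with probability $\alpha_i$, and has zero loss otherwise.

Let $J$ be the first index such that at most $J$ broadcasts are made during phases $1,\dots,J$. It exists because there are at most $r$ broadcasts in total. We examine the transcript up to the end of phase $J$. By minimality of $J$, a user in this transcript who belongs to phase $i$ and round $j$ has
\begin{equation}\label{eq:order}
i\le j\le J .
\end{equation}

Define an ideal process in which users of round $j$ draw from $P^{(j)}$ instead of $P$. In it, the likelihood of any history ending at broadcast $j$ depends only on $u_1,\dots,u_{j-1}$. Given that history and those vectors, $u_j,\dots,u_{r+1}$ remain independent and uniform, and the randomizers of round $j$ are fixed.

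Apply the chain rule to the divergence of the ideal joint law of the $u_j$ and the transcript from the real one. The terms are non-negative, so by \eqref{eq:order} we may charge broadcast $j$ for all remaining users of phases $1,\dots,j$, whether or not it is later overridden. This removes any dependence on when round $j$ ends. Lemmas~\ref{lem:kl} and~\ref{lem:radon} give
\[
\mathrm{KL}\lesssim\sum_{j=1}^rT\mu^2\alpha_j^2(D\lambda_j)^{d-1}=r(D/K)^{d-1}.
\]
For large $C$, the two laws are within total variation distance $1/4$.

Let $X$ be the fraction of steps in phase $J$ with $|2x_t-u^*|\ge\Lambda_J/2$. By \eqref{eq:order}, the likelihood of an ideal transcript depends only on $u_1,\dots,u_J$. Given the transcript and all the other $u_j$, the vector $u_{J+1}$ is thus uniform in $B$. Hence $\E X\ge1-2^{-d}$ in the ideal process, and $\E X\ge1/2$ in the real one.

By \eqref{eq:sharp}, every step has non-negative conditional expected regret against $u^*/2$. Keeping only the steps of phase $J$, the expected regret is
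\[
\gtrsim\frac Tr\,\E[\alpha_J\Lambda_JX]\ge\frac{T\alpha_0}{2r}\gtrsim r^{-d}\,\frac{\sqrt T}\mu\,N^{\theta^r/2},
\]
where the last step is \eqref{eq:a0}. The losses were drawn independently of the protocol, so some fixed sequence attains this bound. \qed

\end{document}
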